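# A short proof of the convergence rate of the wavelet-based LASSO in functional linear quantile regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the rate $O_p(m/n)+o_p(m^{-2q})$ of Wang et al. (2019) for the wavelet-based LASSO in functional composite quantile regression. Here $n$ is the sample size, $m\to\infty$ is the number of wavelets, $m/n\to0$, and $q$ is the Sobolev smoothness of the slope. We assume independent, identically distributed errors with a density bounded above and below near the target quantiles, a bound on the truncation residuals, a truncated eigenvalue condition on the design with its intercept, and a penalty level $O(\sqrt n)$. These conditions follow from those used in the original proof and, unlike the printed ones, can be satisfied. The proof applies Hoeffding's inequality at one fixed parameter value and then compares two volumes. It needs no symmetrization, contraction inequality or covering argument, and it gives the rate with probability at least $1-4e^{-m}$ for large $n$.

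**KEYWORDS** Quantile regression; wavelets; LASSO; functional data analysis; convexity; convergence rate

## 1. Introduction

Many regression problems relate a scalar outcome to an observed curve and a few scalar covariates. A standard model is

$$y_i=\alpha^0+\boldsymbol u_i^{\mathrm T}\boldsymbol\delta^0+\int_0^1 z_i(t)\eta(t)\,\mathrm dt+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\boldsymbol u_i\in\mathbb R^s$ and the slope $\eta$ is to be estimated. Zhao et al. [1] expanded $\eta$ in wavelets and fitted the coefficients by the LASSO. Wang et al. [2] replaced the squared loss by the quantile loss [3] and its composite version [4]. Their main theorem gives the squared error rate $O_p(m/n)+o_p(m^{-2q})$ for $m$ wavelets and a slope of smoothness $q$. Yu et al. [5] state the same rate for several curves.

The objective function is convex, so it suffices to show that, everywhere on a small sphere around the true parameter, it exceeds its value at the centre. The difficulty is in the word 'everywhere'. The proof in [2] evaluates the mean of the leading term in one fixed direction and does not justify the passage to all directions. In fixed dimension the convexity lemma [6,7] supplies that passage, but here the dimension grows.

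Several methods handle growing dimension. The shortest complete one known to us bounds the supremum of the centred loss by symmetrization and the Ledoux–Talagrand contraction theorem [8]. A concentration theorem for suprema is added when exponential probability bounds are wanted. See van de Geer [9] for this scheme, and [10,11] for related results on quantile and other Lipschitz losses. For general convex losses, Carmon et al. [12] combine a pointwise inequality with a union bound over a net, and their sample size bound carries a logarithmic factor.

In this article, no supremum of a random process is estimated. Call a parameter value bad if the objective there is far from its mean. Hoeffding's inequality shows that each fixed value is rarely bad, so the bad set has a very small expected volume. If the estimator lies outside the ball, however, a dilation by a constant factor maps every good point of the ball to a bad one. The bad set then has a large volume, and Markov's inequality finishes the proof.

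The reduction to a sphere is classical [7,9]. Shrinking a convex body towards a minimizer and comparing volumes is the device used to analyse the centre of gravity method [13, Section 2.1] and universal portfolios [14]. Our contribution is to apply it to the random bad set, where it replaces the uniform bound. We are not aware of an earlier use of this kind.

Section 2 defines the estimator. Section 3 states the assumptions and theorems and compares them with those of [2]. Section 4 concludes, and the proofs are in the Appendices.

## 2. Wavelet-based LASSO in functional linear quantile regression

### 2.1. Wavelet representation of the model

Let $\varphi_1,\varphi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$, adapted to the interval and ordered from coarse to fine scales. Put

$$x_{ij}=\int_0^1 z_i\varphi_j,\qquad \beta_j^0=\int_0^1\eta\varphi_j,\qquad \eta_m=\sum_{j\le m}\beta^0_j\varphi_j,\qquad R_i=\int_0^1 z_i(\eta-\eta_m).$$

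With $\boldsymbol x_i=(x_{i1},\dots,x_{im})^{\mathrm T}$ and $\boldsymbol\beta^0=(\beta_1^0,\dots,\beta_m^0)^{\mathrm T}$, model (1) becomes

$$y_i=\alpha^0+\boldsymbol u_i^{\mathrm T}\boldsymbol\delta^0+\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^0+R_i+\varepsilon_i. \tag{2}$$

We write $\boldsymbol w_i=(1,\boldsymbol u_i^{\mathrm T},\boldsymbol x_i^{\mathrm T})^{\mathrm T}$. The covariates are nonrandom and may depend on $n$. Random covariates independent of the errors are handled by conditioning.

### 2.2. The penalized composite quantile estimator

Fix levels $0<\tau_1<\dots<\tau_K<1$ and let $\rho_\tau(t)=t\{\tau-I(t<0)\}$. For $\theta=(\alpha_1,\dots,\alpha_K,\boldsymbol\delta,\boldsymbol\beta)\in\mathbb R^d$, where $d=K+s+m$, define

$$Q(\theta)=\sum_{i=1}^n\sum_{k=1}^K\rho_{\tau_k}(y_i-\alpha_k-\boldsymbol u_i^{\mathrm T}\boldsymbol\delta-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1. \tag{3}$$

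Let $\hat\theta$ be any minimizer of $Q$, and set $\hat\eta=\sum_{j\le m}\hat\beta_j\varphi_j$. This is the estimator (7) of [2]. The case $K=1$ is ordinary quantile regression.

## 3. Theoretical properties

Throughout, $K$, $s$, the levels $\tau_k$, the slope $\eta$, the error distribution and the constants below do not depend on $n$.

**B1.** The errors are independent with a common distribution function $F$. With $b_k=F^{-1}(\tau_k)$, on each interval $[b_k-h,b_k+h]$ the distribution has a density satisfying $0<\underline f\le f\le\bar f<\infty$, where $h>0$.

**B2.** $n^{-1}\sum_iR_i^2\le M^2\|\eta-\eta_m\|_2^2$.

**B3.** There are positive constants $c_1,c_2,L$ such that every unit vector $\omega$ satisfies

$$\frac1n\sum_{i=1}^n\min\{(\boldsymbol w_i^{\mathrm T}\omega)^2,L^2\}\ge c_1,\qquad \frac1n\sum_{i=1}^n(\boldsymbol w_i^{\mathrm T}\omega)^2\le c_2 .$$

**B4.** The slope $\eta$ lies in the Sobolev space $W^q[0,1]$, $q>0$, and the wavelets have $p>q$ vanishing moments.

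**B5.** $0\le\lambda\le\Lambda\sqrt n$. The value of $\lambda$ may depend on the data.

**B6.** $m\to\infty$ and $m/n\to0$.

As in [2], B4 enters only through the standard approximation theorem [15, Theorem 9.5], which says that under B4

$$\|\eta-\eta_m\|_2^2=o(m^{-2q}). \tag{4}$$

**Theorem 3.1.** *Assume B1–B6. There is a constant $C$ such that, for all large $n$, with probability at least $1-4e^{-m}$, every minimizer of (3) satisfies*

$$\|\hat\eta-\eta\|_2^2\le C\Big(\frac mn+\|\eta-\eta_m\|_2^2\Big).$$

*In particular,*

$$\|\hat\eta-\eta\|_2^2=O_p\Big(\frac mn\Big)+o_p\Big(\frac1{m^{2q}}\Big).$$

The proof is in Appendix 1. The last display is the conclusion of Theorem 3.1 in [2], whose assumptions are labelled A1–A6. Most of our conditions follow from these at once.

- B1 is A1 without its condition on $f'$. The bounds on $f$ are read locally, since no density is bounded away from zero on the whole line.
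- B2 follows by the Cauchy–Schwarz inequality from A2, which is $\|z_i\|_2<M$.
- B4 and B6 are A4 and A6, with the standing assumption $m\to\infty$.
- B5 covers the choice $\lambda=O(n^{-1/2})$ in A5, whether the loss is summed, as in (3), or averaged, as in the proof in [2]. The other half of A5, $n=O(m^{4q})$, is not needed.

The design condition needs more comment. Assumption A3 places the eigenvalues of the Gram matrix of the vectors $(\boldsymbol u_i,\boldsymbol x_i)$ between two positive constants $c_1$ and $c_2$. Together with A2 and Bessel's inequality, it gives

$$c_1m\le n^{-1}\sum_i\|\boldsymbol x_i\|_2^2\le M^2 .$$

The printed assumptions therefore cannot hold as $m\to\infty$, and the printed statement is vacuously true. Our proof makes no use of this.

The argument in [2] works with two further conventions. It takes the whole covariate vector to be bounded, and it omits the cross terms between the intercepts and the covariates, as is correct for centred covariates. Thus the $\boldsymbol w_i$ are bounded, and their Gram matrix has eigenvalues bounded away from zero and infinity. These two properties are assumed explicitly in [5]. They imply B3 directly, because the truncation is inactive once $L\ge\max_i\|\boldsymbol w_i\|_2$.

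So Theorem 3.1 contains the theorem of [2] in the form in which it is argued there. Its assumptions are also consistent: Appendix 3 shows that B2 and B3 can be met for every sequence $m=o(n)$. The intercept cannot be left out of B3. If $x_{i1}=1$ for all $i$, which A3 permits, then $\beta_1$ can be moved into the intercepts without changing the loss. In that case $\hat\beta_1=0$ for every $\lambda>0$, whatever the true value.

The prediction bound of [2] follows as well.

**Theorem 3.2.** *Assume B1–B6, and fix $k$, $\boldsymbol u\in\mathbb R^s$ and $z\in L^2[0,1]$. Let $y=\alpha^0+b_k+\boldsymbol u^{\mathrm T}\boldsymbol\delta^0+\int z\eta$ be the conditional $\tau_k$-quantile of the response, and let $\hat y=\hat\alpha_k+\boldsymbol u^{\mathrm T}\hat{\boldsymbol\delta}+\int z\hat\eta$. Then*

$$|\hat y-y|^2=O_p\Big(\frac mn\Big)+o_p\Big(\frac1{m^{2q}}\Big).$$

When $F^{-1}(\tau_k)=0$, as assumed in [2], $y$ is the noise-free response. The proof is in Appendix 2.

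## 4. Conclusion

Under B1–B6, the rate of the wavelet-based LASSO follows from a deviation inequality at a single point and a comparison of volumes. The same argument covers composite losses, non-unique minimizers and data-dependent penalty levels, and it requires no moments of the errors.

The method has limits. The volume comparison costs a factor exponential in $m$, so it does not give sparse rates for $m>n$. The constants have not been optimized. Finally, like the eigenvalue condition of [2], B3 excludes designs whose smallest eigenvalue tends to zero, and we claim no rate for them.

## Appendices

### Appendix 1. Proof of Theorem 3.1

We use Hoeffding's inequality [16]: if the $\xi_i$ are independent, $|\xi_i|\le a_i$ for constants $a_i$, and $\sum_ia_i^2\le\sigma^2$, then for $x>0$

$$\Pr\Big\{\Big|\sum_i(\xi_i-E\xi_i)\Big|\ge x\Big\}\le2\exp\{-x^2/(2\sigma^2)\}. \tag{5}$$

**Lemma A.1.** *Let $D$ be a random finite convex function on $\mathbb R^d$ with $D(0)=0$, and let $\mathcal B=\{v:\|v\|\le r\}$ for some norm and some $r>0$. Fix $\ell>0$ and $0<\gamma\le1/4$. Call $v\in\mathcal B$ bad if*

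$$D(v)>\ell/\gamma,\qquad\text{or}\qquad \|v\|\ge r/2\ \text{ and }\ D(v)\le\ell .$$

*If each fixed $v\in\mathcal B$ is bad with probability at most $\pi_0$, then*

$$\Pr\{D(v)\le0\text{ for some }v\text{ with }\|v\|\ge r\}\le2\gamma^{-d}\pi_0 .$$

**Proof:** Let $N$ be the set of bad points, and write $|\cdot|$ for volume. Since $D$ is continuous in $v$, it is jointly measurable, and Fubini's theorem gives $E|N|\le\pi_0|\mathcal B|$.

On the event in question, convexity provides $v^*$ with $\|v^*\|=r$ and $D(v^*)\le0$. If $v\in\mathcal B$ is not bad, then $v'=(1-\gamma)v^*+\gamma v$ satisfies

$$r/2\le\|v'\|\le r,\qquad D(v')\le\gamma D(v)\le\ell,$$

so $v'$ is bad. The map $v\mapsto v'$ multiplies volumes by $\gamma^d$. Hence $|N|\ge\gamma^d(|\mathcal B|-|N|)$, and so $|N|\ge\gamma^d|\mathcal B|/2$. Markov's inequality completes the proof. ■

**Proof of Theorem 3.1:** Let $\theta^0=(\alpha^0+b_1,\dots,\alpha^0+b_K,\boldsymbol\delta^0,\boldsymbol\beta^0)$ and $D(v)=Q(\theta^0+v)-Q(\theta^0)$. For $v=(v_1,\dots,v_K,v_\delta,v_\beta)$, put

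$$v^{(k)}=(v_k,v_\delta,v_\beta),\qquad \|v\|=\max_k\|v^{(k)}\|_2,\qquad t_{ik}=\boldsymbol w_i^{\mathrm T}v^{(k)}.$$

By (2), $D(v)$ is the sum of the penalty increment and $S(v)=\sum_i\xi_i$, where

$$\xi_i=\sum_k\{\rho_{\tau_k}(\varepsilon_i-b_k+R_i-t_{ik})-\rho_{\tau_k}(\varepsilon_i-b_k+R_i)\}.$$

Increase $\bar f$ if necessary so that $\bar f\ge1/h$. We apply the lemma with

$$r=C_0\big(\sqrt{m/n}+\|\eta-\eta_m\|_2\big),\qquad \ell=\kappa nr^2,\qquad \kappa=\frac{\underline fc_1}{48},\qquad \gamma=\frac{\kappa}{K\bar fc_2+2\kappa}.$$

Here $\gamma\le1/4$, because $\underline f\le\bar f$ and $c_1\le c_2$. Choose the constant $C_0$ so large that

$$\frac{K\bar fM^2}{C_0^2}+\frac{\Lambda}{C_0}\le\kappa,\qquad \frac{\kappa^2C_0^2}{2K^2c_2}\ge1+(K+s+1)\log\frac1\gamma. \tag{6}$$

Since $r\to0$, we may assume that $Lr\le2h$. Fix $v$ with $\|v\|\le r$.

*The mean.* Away from its kink, $\rho_\tau(x-t)$ has derivative $I(x<t)-\tau$ in $t$. Therefore

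$$H_k(t):=E\{\rho_{\tau_k}(\varepsilon_1-b_k-t)-\rho_{\tau_k}(\varepsilon_1-b_k)\}=\int_0^t\{F(b_k+x)-\tau_k\}\,\mathrm dx .$$

By B1, the integrand has the sign of $x$, and its modulus lies between $\underline f\min(|x|,h)$ and $\bar f|x|$. Thus $\underline f\min(t^2,h^2)\le2H_k(t)\le\bar ft^2$. Convexity gives $H_k(t-R)\ge2H_k(t/2)-H_k(R)$. It follows that, for all real $t$ and $R$,

$$\underline f\min(t^2/4,h^2)-\bar fR^2\le H_k(t-R)-H_k(-R)\le\bar ft^2+\bar fR^2. \tag{7}$$

The mean $ES(v)$ is the sum over $i$ and $k$ of the middle term at $(t,R)=(t_{ik},R_i)$. By B2, B5 and (6), the terms in $R_i$ and the penalty increment together contribute at most

$$K\bar f\sum_iR_i^2+\lambda\sqrt m\,r\le\ell \tag{8}$$

in absolute value.

By B3, $\sum_{i,k}t_{ik}^2\le Kc_2nr^2$. If moreover $\|v\|\ge r/2$, then $v^{(k)}=\varrho\omega$ for some $k$, some unit vector $\omega$ and some $\varrho\in[r/2,r]$. Since $h\ge L\varrho/2$, B3 gives

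$$\underline f\sum_i\min(t_{ik}^2/4,h^2)\ge\frac{\underline f\varrho^2}{4}\sum_i\min\{(\boldsymbol w_i^{\mathrm T}\omega)^2,L^2\}\ge3\ell. \tag{9}$$

*The deviation.* Suppose that $|S(v)-ES(v)|<\ell$. Then (7)–(9) give

$$D(v)\le K\bar fc_2nr^2+2\ell=\ell/\gamma,\qquad\text{and}\qquad D(v)>\ell\ \text{ if }\|v\|\ge r/2,$$

so $v$ is not bad. The check function is 1-Lipschitz, so $|\xi_i|\le\sum_k|t_{ik}|$, and the squares of these bounds sum to at most $K^2c_2nr^2$. By (5), and since $nr^2\ge C_0^2m$, the point $v$ is bad with probability at most

$$\pi_0=2\exp\{-\kappa^2C_0^2m/(2K^2c_2)\}.$$

*Conclusion.* Since $d\le(K+s+1)m$, (6) gives $2\gamma^{-d}\pi_0\le4e^{-m}$. Every minimizer has $D(\hat\theta-\theta^0)\le0$. By Lemma A.1, with probability at least $1-4e^{-m}$, every minimizer satisfies

$$\|\hat\theta-\theta^0\|<r. \tag{10}$$

On this event, Parseval's identity gives

$$\|\hat\eta-\eta\|_2^2=\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_2^2+\|\eta-\eta_m\|_2^2\le(2C_0^2+1)\Big(\frac mn+\|\eta-\eta_m\|_2^2\Big).$$

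The second assertion follows from (4) and $m\to\infty$. ■

### Appendix 2. Proof of Theorem 3.2

**Proof:** On the event (10), the Cauchy–Schwarz inequality gives

$$|\hat y-y|\le(1+\|\boldsymbol u\|_2)\,r+\|z\|_2\|\hat\eta-\eta\|_2 .$$

Square this bound and apply (4) and Theorem 3.1. ■

### Appendix 3. A design satisfying B2 and B3

This example is not used in the proofs above. Let $m=o(n)$, and let the entries of all $\boldsymbol u_i$ and $\boldsymbol x_i$ be independent standard normal variables. Set $z_i=\sum_{j\le m}x_{ij}\varphi_j+\zeta_i$, where $\zeta_i$ is orthogonal to $\varphi_1,\dots,\varphi_m$ and $\|\zeta_i\|_2\le M$. Then B2 holds. We show that B3 holds with probability tending to one, with $L=1$, $c_1=1/36$ and $c_2=16$.

We use two standard facts [17, Corollary 5.35 and Lemma 5.2]. An $n\times j$ standard Gaussian matrix with $j\le n$ has operator norm at most $3\sqrt n$ with probability at least $1-2e^{-n/2}$. The unit sphere of $\mathbb R^j$ has a $1/24$-net of at most $49^j$ points.

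By the first fact, with probability tending to one the matrix with rows $\boldsymbol w_i^{\mathrm T}$ has norm at most $4\sqrt n$. This gives $c_2=16$, and it makes

$$g(\omega)=\Big[n^{-1}\sum_i\min\{(\boldsymbol w_i^{\mathrm T}\omega)^2,1\}\Big]^{1/2}$$

a 4-Lipschitz function.

For a fixed unit vector $\omega$, the variable $Y=\boldsymbol w_i^{\mathrm T}\omega$ is normal with $EY^2=1$ and $EY^4\le3$. Since $\min(Y^2,1)\ge Y^2-Y^4/4$, we have $Eg(\omega)^2\ge1/4$. By (5), $\Pr\{g(\omega)<1/3\}\le2e^{-n/110}$.

The net has at most $49^{1+s+m}=e^{o(n)}$ points. Hence, with probability tending to one, $g\ge1/3$ on the net, and so $g\ge1/3-4/24=1/6$ on the whole sphere. This gives $c_1=1/36$. ■
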